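\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\top}

\begin{document}

\title{Minimax Regret for Learning the Reproducing Kernel in Functional Linear Regression with Functional Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The advantage of reproducing kernel methods over functional PCA rests on a kernel supplied by the user. We ask how much is lost when the kernel must be learned from a functional response. The benchmark is the prediction risk of the best of all kernels and penalties. The errors are Gaussian with effective rank at least $m$, as when each of the $n$ responses is recorded at $m$ grid points with independent noise. A closed-form estimator satisfies an oracle inequality with leading constant one, conditionally on an arbitrary design. For independent noise on the grid and a predictor with bounded kurtosis, we obtain two optimality results. If the covariance eigenvalues are of order $j^{-p}$, $p>1$, the minimax regret over an $L_2$ ball of coefficients has exact order
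\[
\min\{n^{-\alpha},\,m^{-\alpha}n^{-\alpha^2}\}+n^{-p},\qquad \alpha=p/(p+1).
\]
If $m\ge n$, then, with no assumption on eigenvalue decay, one estimator that is given no kernel is asymptotically minimax, including the constant, on the unit ball of every kernel for which the prediction problem is infinite dimensional.

\noindent\textbf{keywords:} Efron--Morris estimator; Functional response; Kernel learning; Minimax regret; Oracle inequality.
\end{abstract}

\section{Introduction}

Much of the theory of functional linear regression concerns two families of estimators. One expands the coefficient in the principal components of the predictor \citep{cm13,ik18}. The other penalizes its norm in a reproducing kernel Hilbert space (RKHS) \citep{cy12,lian12}, and has recently been extended to discretely observed curves \citep{yy26}. Each family is optimal on classes built from the basis or kernel that it uses. Such results leave open what to do when a good kernel is not known.

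We consider i.i.d.\ observations $(X_i,Y_i)$, $i=1,\ldots,n$, from
\begin{equation}\label{model}
Y(t)=\int_0^1\beta(t,s)X(s)\,ds+\epsilon(t),\qquad\text{or}\qquad Y=BX+\epsilon,
\end{equation}
where $\beta$ is square integrable, $E\|X\|^2<\infty$ and $\sigma^2=E\|\epsilon\|^2$. Put $\Gamma=E(X\otimes X)$. For a kernel $K$ and a penalty $\lambda$, the estimator of \cite{lian12} is
\begin{equation}\label{rkhs}
\hat B_{K,\lambda}=\sum_{i,j=1}^n\{(G+n\lambda I)^{-1}\}_{ij}\,Y_i\otimes KX_j,\qquad G_{ij}=\langle X_i,KX_j\rangle .
\end{equation}
It requires no smoothness in $t$. Lian expressed its rate through the spectrum of $K^{1/2}\Gamma K^{1/2}$, derived a lower bound from the scalar response model, and raised the problem of selecting the tuning parameter. In his simulations it clearly beats functional PCA.

Those simulations have a feature that motivates this article. The best possible kernel in (\ref{rkhs}) is
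\[
K_\beta(s,u)=\int_0^1\beta(t,s)\beta(t,u)\,dt,
\]
and the kernel used there is a multiple of $K_\beta$. The experiment therefore measures the value of knowing the best kernel. Can this value be recovered from the data? For a scalar response it cannot, since knowing $K_\beta$ amounts to knowing $\beta$ up to sign. A functional response is different, because for $i\ne j$
\[
E\{\langle Y_i,Y_j\rangle\mid X_i,X_j\}=\langle X_i,K_\beta X_j\rangle .
\]
When the noise is spread over many directions, the responses nearly reveal the matrix $G$ of the best kernel. Thus scalar and functional responses, which have the same known rates for a given kernel \citep{lian12,mms22}, may behave very differently when the kernel is unknown.

We measure the difference by the regret, that is, the prediction risk minus the risk of the best estimator (\ref{rkhs}). Let $m$ be the effective rank of the Gaussian noise. Theorem \ref{thm:oracle} bounds the regret of an explicit estimator for an arbitrary design. Suppose next that the noise is independent on a grid of $m$ points, that the predictor has bounded kurtosis, and that $\Gamma$ has eigenvalues of order $j^{-p}$. Theorems \ref{thm:upper} and \ref{thm:lower} then determine the minimax regret for every $m$, with no logarithmic gap. It falls from the usual nonparametric rate to $n^{-p}$, which is below the parametric rate. Under the same noise and kurtosis conditions, Corollary \ref{cor:pinsker} shows that for $m\ge n$ knowledge of the kernel does not improve even the asymptotic minimax constant of an infinite dimensional RKHS ball.

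Our estimator applies a positive-part version of the rule of \cite{em72} to an undersmoothed ridge fit. Shrinkage or rank reduction of a multivariate fit is an established idea; see \cite{bf97}, \cite{mz11}, \cite{bsw11} and, in infinite dimension, \cite{bm22}. So is learning a representation shared by many tasks \citep{aep08,tjj21}. The rate results in these lines of work do not isolate the regret, which can be of much smaller order than the risk. Exact asymptotic shrinkage is studied by \cite{gd17} for signals of fixed rank and by \cite{wz21} for least squares with many responses. The closest result is the oracle inequality of \cite{m24} for the Efron--Morris rule in a normal means model. Applied to $J$ principal components it has a remainder of order $J^2/(nm)$, which is too large to give the rate obtained here. We replace $J^2$ by an effective dimension of $K_\beta$. We also compare with the out-of-sample risk of the best kernel in such a way that the design affects only the remainder.

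Section 2 defines the estimator and states the results. Section 3 returns to the simulation model mentioned above, and Section 4 discusses limitations. All proofs are in the Appendix.

We close with notation. We write $(y\otimes x)f=\langle x,f\rangle y$, and $A^\T$ for the adjoint of $A$. The operator and Hilbert--Schmidt norms are $\|A\|_{op}$ and $\|A\|_{HS}$, so that $\|B\|_{HS}^2=\iint\beta^2$ and $K_\beta=B^\T B$. A kernel is identified with a bounded nonnegative operator. For self-adjoint operators, $A_+$ is the positive part and $\preceq$ is the usual order. The eigenvalues and eigenfunctions of $\Gamma$ are $s_1\ge s_2\ge\cdots$ and $e_j$. Those of $\Gamma_n=n^{-1}\sum_iX_i\otimes X_i$ are $\hat s_j$ and $\hat e_j$. Finally,
\[
N(\lambda)=\sum_j\frac{s_j}{s_j+\lambda},\qquad \hat N(\lambda)=\sum_j\frac{\hat s_j}{\hat s_j+\lambda}.
\]

\section{Methodology and Convergence Rates}

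The loss of an estimator $\hat B$ is $\|(\hat B-B)\Gamma^{1/2}\|_{HS}^2$, the mean squared error at an independent copy of $X$. Its expectation given $X_1,\ldots,X_n$ is $R_X(\hat B,B)$, and $R(\hat B,B)=ER_X(\hat B,B)$. Each result below specifies which of the following assumptions it uses.

\begin{itemize}
\item[(A1)] The error is centered Gaussian and independent of $X$. Its covariance $\Sigma$ satisfies $\tr\Sigma=\sigma^2>0$ and $\|\Sigma\|_{op}\le\sigma^2/m$ for a known integer $m\ge1$.
\item[(A1$'$)] Assumption (A1) holds, the response space is the space of step functions on $m$ equal cells, and the $m$ values of $\epsilon$ are independent $N(0,\sigma^2)$.
\item[(A2)] There is a constant $c\ge1$ such that $E\langle X,f\rangle^4\le c(E\langle X,f\rangle^2)^2$ for all $f\in L_2$.
\item[(A3)] $s_j\asymp j^{-p}$ for some $p>1$. We put $\alpha=p/(p+1)$.
\end{itemize}

Assumption (A1) allows unknown correlation in $t$. Its special case (A1$'$) describes a response recorded on a grid, and then $\Sigma=\sigma^2I/m$ on the response space. Assumption (A2) is the moment condition of \cite{cy12}. In asymptotic statements $\sigma^2$ and the law of $X$ are fixed, while $m$ may depend on $n$.

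We first identify the benchmark. Call $\sum_iY_i\otimes w_i$ a \emph{linear smoother} if the functions $w_i$ do not depend on the errors. They may depend on the predictors and even on $B$. This class contains (\ref{rkhs}) for all $K$ and $\lambda$, and functional PCA with any number of components.

\begin{prp}\label{prp}
Under (A1), $\hat B_{K_\beta,\sigma^2/n}$ minimizes $R_X(\cdot,B)$ among linear smoothers. Denote the minimum by $R_X^*(B)$ and its expectation by $R^*(B)$. If $\mu_i$ are the eigenvalues of $B\Gamma B^\T$, then
\begin{equation}\label{orlow}
R^*(B)\ge\sum_i\frac{\sigma^2\mu_i}{\sigma^2+n\mu_i}.
\end{equation}
If (A2) also holds and $B$ has rank at most $k$, then $R^*(B)\le k(\sigma^2+c\sum_i\mu_i)/n$.
\end{prp}

Our estimator starts from ridge regression, which uses no smoothing kernel:
\[
\hat B_\lambda=\frac1n\sum_i(Y_i\otimes X_i)(\Gamma_n+\lambda I)^{-1}.
\]
Let the columns of the orthogonal matrix $O$ be eigenvectors of $(\langle X_i,X_j\rangle)_{i,j\le n}$, in decreasing order of the eigenvalues. Put $Y_j'=\sum_iO_{ij}Y_i$, and let $\hat\sigma^2$ be the average of $\|Y_j'\|^2$ over $n/2<j\le n$. For a margin $\delta\in(0,1]$, set $\hat\tau=(1+\delta)\hat\sigma^2$ and define
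\begin{equation}\label{est}
\tilde B=g\{n\hat B_\lambda(\Gamma_n+\lambda I)\hat B_\lambda^\T\}\,\hat B_\lambda,\qquad g(x)=(1-\hat\tau/x)_+,\quad g(0)=0 .
\end{equation}
Here $g$ acts on eigenvalues. Computing $\tilde B$ takes two spectral decompositions of $n\times n$ matrices.

The oracle inequality involves three further quantities. The first is
\[
\kappa(\lambda)=\|(\Gamma_n+\lambda I)^{-1/2}\Gamma(\Gamma_n+\lambda I)^{-1/2}\|_{op}.
\]
Next, let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the positive eigenvalues of $B\Gamma_nB^\T$, and put
\[
a_i=\frac{n\hat\mu_i}{n\hat\mu_i+\sigma^2},\qquad
\nu=\sum_i\frac{a_i}{a_i+\delta}\Big\{\hat N\Big(\frac{\lambda}{a_i+\delta}\Big)+m\delta^2\Big\}.
\]
The $a_i$ are the shrinkage factors of the best kernel, and $\nu$ counts the parameters of that kernel which effectively have to be estimated. Lastly, with $h_j=\hat s_j/(\hat s_j+\lambda)$, define the $n\times n$ matrices
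\[
H={\rm diag}(h_j),\qquad \Lambda=(1+\delta)I-H,\qquad
\Xi=\big(\sqrt{h_jh_l}\,\langle\epsilon_j',\epsilon_l'\rangle/\sigma^2\big)_{j,l}-H,
\]
where $\epsilon_j'=\sum_iO_{ij}\epsilon_i$. Let $z$ be the expectation of $\|(\Xi-\Lambda/2)_+\|_{HS}^2$ given the predictors. It does not depend on $B$.

\begin{thm}\label{thm:oracle}
Assume (A1). Fix any $X_1,\ldots,X_n$, any $\delta\in(0,1]$ and any $\lambda>0$ with $\hat N(\lambda)\le\min(m,n/4)$. For every Hilbert--Schmidt operator $B$,
\begin{equation}\label{main}
R_X(\tilde B,B)\le R_X^*(B)+C\kappa(\lambda)\Big\{\lambda\|B\|_{HS}^2+\frac{\sigma^2}{n}\Big(\frac{1+\nu}{m}+z\Big)\Big\},
\end{equation}
where $C$ is an absolute constant. Moreover, $z\le C/m$ if $m\ge2$ and, with $c_0=2000$,
\begin{equation}\label{margin}
m\delta^2\ge c_0\{\hat N(\lambda/\delta)+\log m\}.
\end{equation}
\end{thm}

\begin{rmk}
Only the Hilbert space structure of the predictor is used. One may replace $X$, $B$ and $\Gamma$ throughout by $K^{1/2}X$, $BK^{-1/2}$ and $K^{1/2}\Gamma K^{1/2}$. The pilot $\hat B_\lambda$ then becomes (\ref{rkhs}), the balls below become those of \cite{lian12}, and the benchmark is unchanged.
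\end{rmk}

From now on the tuning parameters are determined by a nominal level $\lambda_0>0$. We take the smallest $\lambda\ge\lambda_0$ with $\hat N(\lambda)\le\min(m,n)/(2c_0)$, and the $\delta$ that gives equality in (\ref{margin}). Since $\hat N(\lambda/x)/x$ is nonincreasing in $x$, this $\delta$ is unique, and $\delta\le1$ for all sufficiently large $m$. The same monotonicity, together with $\hat N(\lambda/\delta)\le\hat N(\lambda/(a_i+\delta))$, gives
\begin{equation}\label{nu}
\nu\le2m\delta\sum_ia_i,\qquad
\nu\le C\sum_i\Big\{\hat N(\lambda/a_i)+\frac{a_i\log m}{a_i+\delta}\Big\}.
\end{equation}
The first bound leads to a result with no condition on eigenvalue decay.

\begin{thm}\label{thm:eff}
Assume (A1) and (A2), and let $n,m\to\infty$. Suppose that $\lambda_0$ is bounded below by a power of $n$ and that $N(\lambda_0)=o(\min(m,n))$. Then, uniformly over all Hilbert--Schmidt $B$,
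\[
R(\tilde B,B)\le\{1+o(1)\}R^*(B)+C\lambda_0\|B\|_{HS}^2+\frac{C\sigma^2}{nm},
\]
where $C$ depends only on $c$.
\end{thm}

Ridge regression would pay a variance of up to $\sigma^2N(\lambda_0)/n$ for a small $\lambda_0$. In Theorem \ref{thm:eff} that variance has been replaced by the risk of the best kernel.

We now turn to the order of the regret. For a fixed $L>0$ and $k\in\{1,2,\ldots,\infty\}$, let ${\cal B}_k$ be the set of $B$ with $\|B\|_{HS}\le L$ and rank at most $k$. Put
\[
k_*=\min\{k,\,m,\,n^{1/(p+1)}\},\qquad \rho=\Big(\frac{k_*}{nm}\Big)^{\alpha}+n^{-p}.
\]
For $k=\infty$ this is the rate in the abstract. In the next two theorems the positive constants $C$, $c_1$ and $n_0$ depend only on $L$, $\sigma^2$ and the constants in (A2) and (A3).

\begin{thm}\label{thm:upper}
Assume (A1), (A2) and (A3). For all $n\ge n_0$ and all $m$ and $k$, there is an estimator $\hat B$ with
\[
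\sup_{B\in{\cal B}_k}\{R(\hat B,B)-R^*(B)\}\le C\rho .
\]
If $m\ge\rho^{-1/p}$, one may take $\tilde B$ with $\lambda_0$ a large constant multiple of $\rho$. Otherwise ridge regression or its rank $k$ truncation suffices.
\end{thm}

\begin{thm}\label{thm:lower}
Assume (A1$'$), (A2) and (A3). For all $n\ge n_0$ and all $m$ and $k$,
\[
\inf_{\hat B}\sup_{B\in{\cal B}_k}\{R(\hat B,B)-R^*(B)\}\ge c_1\rho .
\]
The infimum is over all estimators, including those that know $\sigma^2$ and the law of $X$.
\end{thm}

\begin{rmk}\label{rmk:linear}
The risk of a linear smoother depends on $B$ and $\Sigma$ only through $K_\beta$ and $\sigma^2$; see (\ref{mse}). Under (A1)--(A3), Theorem \ref{thm:lower} with $m=k=1$ therefore shows that a smoother whose weights depend only on the predictors has maximal regret at least $c_1n^{-\alpha}$, whatever the value of $m$. This applies to functional PCA and to (\ref{rkhs}) whenever their tuning, including the kernel, is chosen without the responses.
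\end{rmk}

These bounds give the exact number of grid points needed to match the best kernel to first order, down to a prescribed accuracy $r_n$.

\begin{cor}\label{cor:threshold}
Assume (A1$'$), (A2) and (A3), and let $n^{-1}\le r_n\le n^{-\alpha}$. There are estimators satisfying
\[
R(\hat B,B)\le\{1+o(1)\}R^*(B)+o(r_n)\quad\text{uniformly over }{\cal B}_\infty
\]
if and only if $m^pr_n\to\infty$. For $r_n=1/n$ the condition is $m/n^{1/p}\to\infty$.
\end{cor}

Our last result concerns the classes ${\cal C}_K=\{AK^{1/2}:\|A\|_{HS}\le1\}$ studied by \cite{lian12}.

\begin{cor}\label{cor:pinsker}
Assume (A1$'$), (A2) and $N(1/n)+\log n=o(m)$. The last condition holds for every $\Gamma$ if $m\ge n$. Take $\lambda_0=1/n$. Then, for every fixed kernel $K$ such that $K^{1/2}\Gamma K^{1/2}$ has infinite rank,
\[
\sup_{B\in{\cal C}_K}R(\tilde B,B)=\{1+o(1)\}\inf_{\hat B}\sup_{B\in{\cal C}_K}R(\hat B,B).
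\]
\end{cor}

The estimators on the right may use $K$, $\sigma^2$ and the law of $X$. The estimator on the left uses none of them, and no alignment of $K$ with $\Gamma$ is assumed.

\section{An Example}

The simulations of \cite{lian12} use
\[
\beta(t,s)=4\sqrt2\sum_j\frac{(-1)^j}{j^2}\sin(j\pi t)\cos(j\pi s),\qquad
K(s,u)=\sum_j\frac{2\cos(j\pi s)\cos(j\pi u)}{(j\pi)^4}.
\]
Integrating over $t$ gives $K_\beta=8\pi^4K$. Apart from discretization, the optimally tuned RKHS estimator in that study is the oracle of Proposition \ref{prp}. This accounts for its beating functional PCA even when $K$ and $\Gamma$ are aligned.

In that model $p=2$, and the noise is independent on a grid with $m\ge n$. For $p=2$ and a predictor satisfying (A2), the minimax regret over ${\cal B}_\infty$ has the following order.
\[
\begin{array}{c|ccc}
 & m\le n^{1/3} & n^{1/3}\le m\le n^{7/3} & m\ge n^{7/3}\\ \hline
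\text{regret} & n^{-2/3} & m^{-2/3}n^{-4/9} & n^{-2}
\end{array}
\]
At $m=n$, not knowing the kernel costs at most a multiple of $n^{-10/9}$ anywhere in the ball. Any kernel and penalty fixed in advance cost a multiple of $n^{-2/3}$ somewhere in the same ball, by Remark \ref{rmk:linear}. For the coefficient displayed above, $\mu_j\asymp j^{-6}$, so the risk of the best kernel is at least of order $n^{-5/6}$ by (\ref{orlow}). The cost of learning that kernel is asymptotically negligible in comparison.

\section{Conclusion}

A functional response carries information about which kernel should be used to predict it. For Gaussian errors, the effective rank of the noise controls the regret of the estimator (\ref{est}). For independent grid noise, bounded kurtosis and polynomial eigenvalues, we have found the exact order of the minimax regret.

A large effective rank is essential. Suppose that $\Sigma$ is fixed and that (A2) and (A3) hold. Coefficients whose range is spanned by a leading eigenfunction of $\Sigma$ form a scalar regression problem. Its minimax risk is at least of order $n^{-\alpha}$ by Theorem \ref{thm:lower}, while $R^*(B)=O(1/n)$. Prior knowledge of a kernel thus remains valuable when the errors are dominated by a few smooth components. Our benchmark also inherits the convention of not smoothing in $t$, and it can be improved upon when smoothness in $t$ is known.

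The constant $c_0$ is very conservative, and we make no claim about performance on small grids. Under (A1$'$) the term $z$ in (\ref{main}) can be simulated, which offers a less conservative way to choose $\delta$. Attaining the rate $\rho$ without knowing $p$ and $k$, and treating non-Gaussian errors, are left open.

\section*{Appendix: Proofs}

Here $\|\cdot\|$ applied to a matrix or operator is the Hilbert--Schmidt norm, and $C$ may change from line to line. We use the following Gaussian facts \citep{blm13,v18}. An $\ell$-Lipschitz function of independent standard normal variables has variance at most $\ell^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$. A centered Gaussian process with smaller mean squared increments has smaller expected supremum (Sudakov--Fernique). A vector $\xi$ of Gaussian polynomials of degree at most two satisfies $E\|\xi\|^4\le C(E\|\xi\|^2)^2$. We also note that (A2) and the Cauchy--Schwarz inequality give, for bounded operators $A_1,A_2$,
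\begin{equation}\label{kurt}
E\|A_1X\|^2\|A_2X\|^2\le c\,E\|A_1X\|^2\,E\|A_2X\|^2 .
\end{equation}

\noindent\textbf{Proof of Proposition \ref{prp}.}
Condition on the predictors. For $x\in L_2$ and $w\in\mathbb R^n$,
\begin{equation}\label{mse}
E\Big\|\sum_iw_iY_i-Bx\Big\|^2=\Big\|B\Big(\sum_iw_iX_i-x\Big)\Big\|^2+\sigma^2\|w\|^2 .
\end{equation}
The minimizer is $w=(G+\sigma^2I)^{-1}(\langle K_\beta X_i,x\rangle)_i$, with $G$ formed from $K_\beta$. This is the prediction of $\hat B_{K_\beta,\sigma^2/n}$. The minimum equals $\sigma^2\langle Bx,(nB\Gamma_nB^\T+\sigma^2I)^{-1}Bx\rangle$, which is convex in $\Gamma_n$. Jensen's inequality gives (\ref{orlow}).

For the last claim, let $\xi(X)$ be the vector of the at most $k$ standardized principal component scores of $BX$. The smoother $x\mapsto n^{-1}\sum_iY_i\,\xi(X_i)^\T\xi(x)$ is unbiased for $Bx$. Its risk is at most $E\|\xi(X)\|^2\|Y\|^2/n$, and (\ref{kurt}) applies. \hfill$\Box$\\

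Theorem \ref{thm:oracle} needs two lemmas. The first is a variant of an inequality from low rank matrix optimization \citep{gjz17}.

\begin{lem}\label{lem:factor}
Let $P$ and $\hat F\succeq0$ be $n\times n$ matrices. There is a matrix $V$ with $\hat F=(P+V)(P+V)^\T$ and
\[
\|\hat F-PP^\T\|^2\ge\tfrac23\|VP^\T\|^2+\tfrac19\|VV^\T\|^2 .
\]
\end{lem}

\noindent\textbf{Proof.}
By the polar decomposition, choose $P+V$ to be $\hat F^{1/2}$ times an orthogonal matrix, such that $P^\T(P+V)$ is symmetric and nonnegative. Put $A_0=P^\T P$, $A_1=P^\T V$ and $A_2=V^\T V$. All three are symmetric, and
\begin{align*}
\|\hat F-PP^\T\|^2&=\tr(2A_0A_2+2A_1^2+4A_1A_2+A_2^2)\\
&=\tfrac23\tr(A_0A_2)+\tfrac19\tr A_2^2+\tfrac43\tr\{(A_0+A_1)A_2\}+2\|A_1+\tfrac23A_2\|^2 .
\end{align*}
The last two terms are nonnegative. \hfill$\Box$\\

Until the end of the proof of Theorem \ref{thm:oracle}, we condition on the predictors and rescale so that $\sigma=1$. A list of elements of the response space is treated as a matrix with those elements as rows. Let ${\cal E}$ have rows $\epsilon_1',\ldots,\epsilon_n'$, which are independent copies of $\epsilon$. Put $W=H^{1/2}{\cal E}$, so that $\Xi=WW^\T-H$.

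\begin{lem}\label{lem:noise}
Under (A1):
\begin{itemize}
\item[(i)] $E(\Xi u)_j^2\le2h_j/m$ for every unit vector $u$, and $E\|\Xi\|^2\le2\hat N(\lambda)^2/m$;
\item[(ii)] $E\|W\|_{op}^4\le C\{1+\hat N(\lambda)/m\}^2$;
\item[(iii)] if $m\ge2$, $\delta\le1$ and (\ref{margin}) holds, then $z\le C/m$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.}
The entries in any row of ${\cal E}{\cal E}^\T-I$ are centered and uncorrelated, with variance at most $2\tr\Sigma^2\le2/m$. This proves (i).

For the other parts we use a comparison of the type introduced by \cite{g85}. If $\|v\|,\|v'\|\le m^{-1/2}$, then
\begin{align*}
\|y\otimes v-y'\otimes v'\|^2&=\big\|\|y\|v-\|y'\|v'\big\|^2+2(\|y\|\|y'\|-\langle y,y'\rangle)\langle v,v'\rangle\\
&\le\big\|\|y\|v-\|y'\|v'\big\|^2+\|y-y'\|^2/m .
\end{align*}
Let $0\preceq A\preceq I$. Apply this with $y=A^{1/2}x$, $\|x\|=1$, and with $v$ in the image of the unit ball under $\Sigma^{1/2}$. The Sudakov--Fernique inequality gives
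\begin{equation}\label{sf}
E\|A^{1/2}{\cal E}\|_{op}\le E\sup_{\|x\|=1}\big\{\|A^{1/2}x\|\,\|\epsilon\|+m^{-1/2}\eta^\T A^{1/2}x\big\},
\end{equation}
where $\eta\sim N(0,I_n)$. For $A=H$ the right side is at most $1+\{\hat N(\lambda)/m\}^{1/2}$. The norm on the left is an $m^{-1/2}$-Lipschitz function of standard normal variables, so (ii) follows.

For (iii), take $A=H(H+\Lambda/2)^{-1}$. Then $\Xi\preceq\Lambda/2$ exactly when $\|A^{1/2}{\cal E}\|_{op}\le1$. We have $I-A\succeq(\delta/3)I$ and
\[
\tr\{A(I-A)^{-1}\}=2\tr(H\Lambda^{-1})\le2\hat N(\lambda/\delta)/\delta\le2m\delta/c_0 .
\]
For a unit vector $x$,
\[
\|A^{1/2}x\|\le1-\tfrac12x^\T(I-A)x\le1-\delta/12-\tfrac14x^\T(I-A)x .
\]
Also $E(\|\epsilon\|-1)_+\le m^{-1/2}$. Completing the square in (\ref{sf}) yields
\[
E\|A^{1/2}{\cal E}\|_{op}\le1-\delta/12+m^{-1/2}+2\delta/c_0\le1-\delta/14 .
\]
The last step uses $m\ge m\delta^2\ge c_0\log m$, which forces $\log m\ge9$ and hence $m^{-1/2}\le\delta/134$. Therefore $\Xi\preceq\Lambda/2$ fails with probability at most $e^{-m\delta^2/392}$. Since $\hat N(\lambda)\le\hat N(\lambda/\delta)/\delta\le m\delta$, part (i) gives
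\[
z\le(E\|\Xi\|^4)^{1/2}e^{-m\delta^2/784}\le Cm\delta^2e^{-m\delta^2/784}\le Ce^{-m\delta^2/c_0}\le C/m .
\]
This proves (iii). \hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{thm:oracle}.}
Choose the orthonormal basis $\{\hat e_j\}$ so that $X_i=\sum_{j\le n}O_{ij}(n\hat s_j)^{1/2}\hat e_j$. Represent $B$ by the matrix $\Theta$ with rows $\Theta_j=\{n(\hat s_j+\lambda)\}^{1/2}B\hat e_j$, $j\ge1$, and represent estimators in the same way. The loss of $\hat\Theta$ is $n^{-1}\|{\cal K}^{1/2}(\hat\Theta-\Theta)\|^2$ for an operator ${\cal K}\succeq0$ of norm $\kappa=\kappa(\lambda)$. Matrices with $n$ rows are padded with zeros when compared with $\Theta$.

Let $M_0$ have rows $h_j^{1/2}\Theta_j$, $j\le n$, and put $M=H^{1/2}M_0$ and $D=\Theta-M$. The rotated responses form $Y'=M_0+{\cal E}$. The ridge estimator is represented by $Z=H^{1/2}Y'=M+W$. The estimator $\tilde B$ is represented by $Zg(Z^\T Z)=\hat FZ$, where $\hat F=g(S)$ and $S=ZZ^\T$. Define
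\[
Q=I+MM^\T,\qquad F=I-Q^{-1},\qquad b=n\lambda\|B\|^2=\sum_{j\ge1}(1-h_j)\|\Theta_j\|^2 .
\]
Since $F^2\preceq F\preceq MM^\T$,
\begin{equation}\label{bias}
\max\big[\|D\|^2,\ \|(I-H)M_0\|^2,\ \|F(I-H)\|^2,\ \tr\{(I-H)F\}\big]\le b .
\end{equation}
We compare $FZ$ with the oracle, and then $\hat FZ$ with $FZ$.

\emph{Step 1: the linear smoother $FZ$.}
By (\ref{mse}), each row of the oracle is the projection of the corresponding row of $\Theta$ onto the span of $Y_1',\ldots,Y_n'$, for the inner product $E\langle\cdot,\cdot\rangle$. The Gram matrix of these elements is $I+M_0M_0^\T$. By Pythagoras' theorem, the regret of $FZ$ is at most
\[
\frac\kappa n\big\|E\{(FZ-\Theta)Y'^\T\}(I+M_0M_0^\T)^{-1/2}\big\|^2 .
\]
Now $FZ-\Theta=FW-Q^{-1}M-D$ and $FH^{1/2}=Q^{-1}MM_0^\T H$. Hence
\[
E\{(FZ-\Theta)Y'^\T\}=-Q^{-1}MM_0^\T(I-H)-DM_0^\T .
\]
We have $\|Q^{-1}M\|_{op}\le1/2$ and $\|M_0^\T(I+M_0M_0^\T)^{-1/2}\|_{op}\le1$. By (\ref{bias}), the regret of $FZ$ is at most $3\kappa b/n$.

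\emph{Step 2: a basic inequality.}
Put $\Delta=\hat F-F$ and $d^2=\|\Delta Z\|^2+\|\Delta\|^2$. Let $\Upsilon=(\hat\tau I-S)_+$. Then $\hat FS=S-\hat\tau I+\Upsilon$ and $\hat F\Upsilon=0$. Consequently $\Delta S=Q^{-1}S-\hat\tau I+\Upsilon$, and
\[
\tr(\Upsilon\Delta)=-\tr(\Upsilon F)\le-\tr(\Upsilon F^2)=-\tr(\Delta\Upsilon\Delta).
\]
Since $S+\Upsilon$ dominates both $S$ and $\hat\tau I$, it follows that
\begin{equation}\label{basic}
\max\{\|\Delta Z\|^2,\ \hat\tau\|\Delta\|^2\}\le\tr\{(Q^{-1}S-\hat\tau I)\Delta\}.
\end{equation}

For $j>n/2$ we have $h_j\le\hat N(\lambda)/j\le1/2$, so $\sum_{j>n/2}h_j\|\Theta_j\|^2\le b$. Also ${\rm Var}\|y+\epsilon\|^2\le(2+4\|y\|^2)/m$ for fixed $y$. Thus $\hat\tau=1+\delta+\tau_0+\tau_1$, where $0\le\tau_0\le4b/n$, $E\tau_1=0$ and
\begin{equation}\label{tau}
nE\tau_1^2\le C(m^{-1}+b).
\end{equation}
Because $-I\preceq\Delta\preceq I$, both $\|\Delta\|^2$ and $|\tr\Delta|$ are at most $\sqrt n\,d$, and $-\tau_0\tr\Delta\le4b$. Therefore (\ref{basic}) gives
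\begin{equation}\label{basic2}
d^2\le2\tr[\{Q^{-1}S-(1+\delta)I\}\Delta]+8b+3\sqrt n\,|\tau_1|d .
\end{equation}

Put $U=Q^{-1/2}MW^\T$, $w=1+\|W\|_{op}$ and $\xi=\|F\Xi\|+\sqrt b+2\|U\|$. From $\|Q^{1/2}\Delta\|^2=\|\Delta\|^2+\|\Delta M\|^2$ and $M=Z-W$, we get
\begin{equation}\label{weighted}
\|Q^{1/2}\Delta\|\le wd .
\end{equation}
Expanding $S$ shows that
\[
Q^{-1}S-(1+\delta)I=(\Xi-\Lambda)-F\Xi+F(I-H)+Q^{-1/2}U+Q^{-1}U^\T Q^{1/2}.
\]
So the trace in (\ref{basic2}) is at most $\tr\{(\Xi-\Lambda)\Delta\}+w\xi d$.

\emph{Step 3: the term $\tr\{(\Xi-\Lambda)\Delta\}$.}
A direct use of Cauchy--Schwarz here would cost $\hat N(\lambda)^2/m$. We use the positivity of $\hat F$ instead. Let $F$ have eigenvalues $\bar a_i$ and orthonormal eigenvectors $u_i$, and let $P$ have columns $\bar a_i^{1/2}u_i$. Take $V$, with columns $v_i$, from Lemma \ref{lem:factor}. Then $\Delta=PV^\T+VP^\T+VV^\T$. Define
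\[
y=\|\Lambda^{1/2}V\|,\qquad \zeta=\|(\Xi-\Lambda/2)_+\|,\qquad
q^2=\sum_i\bar a_i\|(\bar a_iI+\Lambda)^{-1/2}(\Xi-\Lambda)u_i\|^2 .
\]
The quadratic part satisfies
\[
\tr\{(\Xi-\Lambda)VV^\T\}\le\zeta\|VV^\T\|-y^2/2\le3\zeta d-y^2/2 .
\]
For the linear part, $\sum_iv_i^\T(\bar a_iI+\Lambda)v_i=\|VP^\T\|^2+y^2\le\frac32d^2+y^2$. By Cauchy--Schwarz,
\[
2\sum_i\bar a_i^{1/2}v_i^\T(\Xi-\Lambda)u_i\le3qd+2qy .
\]
Adding the two bounds and using $2qy-y^2/2\le2q^2$, we find $\tr\{(\Xi-\Lambda)\Delta\}\le3(q+\zeta)d+2q^2$. Solving (\ref{basic2}) for $d$ now gives
\begin{equation}\label{dbound}
d^2\le C(q^2+\zeta^2+w^2\xi^2+b+n\tau_1^2).
\end{equation}

\emph{Step 4: prediction loss.}
The loss of $\hat FZ$ exceeds that of $FZ$ by
\[
n^{-1}\big[\|{\cal K}^{1/2}\Delta Z\|^2+2\tr\{{\cal K}\Delta Z(FW-Q^{-1}M-D)^\T\}\big].
\]
Since $MM^\T Q^{-1}=F$,
\[
Z(FW-Q^{-1}M)^\T=Q^{1/2}UF+\Xi F-(I-H)F-U^\T Q^{-1/2}.
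\]
Use $|\tr({\cal K}A_1A_2)|\le\kappa\|A_1\|\|A_2\|$, together with (\ref{bias}) and (\ref{weighted}). The excess loss is at most
\begin{equation}\label{excess}
\frac\kappa n\,(d^2+2w\xi d+2\sqrt b\,d)\le\frac{C\kappa}n\,(d^2+w^2\xi^2+b).
\end{equation}

\emph{Step 5: expectations.}
We have $M^\T M\preceq M_0^\T M_0=nB\Gamma_nB^\T$, so $\bar a_i\le a_i$ when both are in decreasing order. For $a,x\ge0$,
\[
\frac{(\delta+x)^2}{a+\delta+x}\le\frac{\delta^2}{a+\delta}+x,\qquad
\frac{h_j}{a+\delta+1-h_j}\le\frac{\hat s_j}{(a+\delta)\hat s_j+\lambda}.
\]
Since $E\Xi=0$, Lemma \ref{lem:noise}(i) and (\ref{bias}) give
\[
Eq^2\le\frac2m\sum_{i,j}\frac{\bar a_i\hat s_j}{(\bar a_i+\delta)\hat s_j+\lambda}+\sum_i\frac{\bar a_i\delta^2}{\bar a_i+\delta}+b\le\frac{2\nu}m+b,
\]
because each summand increases with $\bar a_i$. Next,
\[
E\|U\|^2+E\|F\Xi\|^2\le3\hat N(\lambda)\tr F/m\le6\nu/m,
\]
where the last step uses $a_i+\delta\le2$. By Lemma \ref{lem:noise}(ii) and $\hat N(\lambda)\le m$,
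\[
Ew^2\xi^2\le(Ew^4)^{1/2}(E\xi^4)^{1/2}\le C(b+\nu/m).
\]
Finally $E\zeta^2=z$. Combining these bounds with (\ref{tau}), (\ref{dbound}), (\ref{excess}) and Step 1 proves (\ref{main}). The bound on $z$ is Lemma \ref{lem:noise}(iii). \hfill$\Box$\\

We next collect the facts needed about the random design. Part (i) is proved by a standard truncation argument; compare \cite{km15}.

\begin{lem}\label{lem:design}
Assume (A2).
\begin{itemize}
\item[(i)] If $N(\lambda_0)\le n/(1024c)$, then $E\kappa(\lambda_0)^4\le16+(s_1/\lambda_0)^4e^{-n/(128c^2)}$.
\item[(ii)] $\{E\hat N(x)^2\}^{1/2}\le2\sqrt c\,N(x)$ for $x>0$. Under (A1), also $\{E(\sum_ia_i)^2\}^{1/2}\le2\sqrt c\,nR^*(B)/\sigma^2$.
\item[(iii)] Under (A3), $\omega=\max(1,\max_jj^p\hat s_j)$ satisfies $E\omega^2\le C$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.}
(i) Let ${\cal V}=\{f:\langle\Gamma f,f\rangle=1,\ \lambda_0\|f\|^2\le1\}$ and $\psi(t)=\min(t^2,2c)$. As $t^2-\psi(t)\le t^4/(8c)$, we have $E\psi(\langle X,f\rangle)\ge7/8$ on ${\cal V}$. The function $\psi$ is $2\sqrt{2c}$-Lipschitz, and $\|(\Gamma+\lambda_0I)^{1/2}f\|^2\le2$ on ${\cal V}$. Symmetrization and contraction give
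\[
E\sup_{f\in{\cal V}}\Big\{E\psi(\langle X,f\rangle)-\frac1n\sum_i\psi(\langle X_i,f\rangle)\Big\}\le8\{cN(\lambda_0)/n\}^{1/2}\le\frac14 .
\]
By the bounded differences inequality, $\inf_{\cal V}\langle\Gamma_nf,f\rangle\ge1/2$ outside an event of probability at most $e^{-n/(128c^2)}$. This inequality implies $\kappa(\lambda_0)\le2$. On the exceptional event use $\kappa(\lambda_0)\le s_1/\lambda_0$.

(ii) Put $t_l=\sum_{j>l}\langle\Gamma_ne_j,e_j\rangle$. By Ky Fan's principle $\sum_{j>l}\hat s_j\le t_l$. With (\ref{kurt}) we obtain
\begin{equation}\label{tail}
\hat N(x)\le l+\frac{t_l}x,\qquad Et_l^2\le c\Big(\sum_{j>l}s_j\Big)^2,\qquad {\rm Var}\,t_l\le\frac cn\Big(\sum_{j>l}s_j\Big)^2 .
\end{equation}
Taking $l=\#\{j:s_j>x\}$ proves the first claim. For the second, apply the first to $BX$ with $x=\sigma^2/n$ and use (\ref{orlow}).

(iii) We have $j^p\hat s_j\le2j^{p-1}t_{\lfloor j/2\rfloor}$. The right side has bounded mean and variance at most $C/n$. Since $\hat s_j=0$ for $j>n$, summing these $n$ variances proves the claim. \hfill$\Box$\\

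\noindent\textbf{Proof of Theorem \ref{thm:eff}.}
As $\kappa(\lambda)\le\kappa(\lambda_0)$, Theorem \ref{thm:oracle} and (\ref{nu}) bound the regret by
\[
CE\Big[\kappa(\lambda_0)\Big\{\lambda\|B\|^2+\frac{\sigma^2}{nm}+\frac{\sigma^2\delta}n\sum_ia_i\Big\}\Big].
\]
By Lemma \ref{lem:design}(i), $E\kappa(\lambda_0)^4\le17$ for large $n$. Let $l=\#\{j:s_j>\lambda_0\}$. Then $l\le2N(\lambda_0)$ and $\sum_{j>l}s_j\le2\lambda_0N(\lambda_0)$. For large $n$, (\ref{tail}) gives $\lambda\le\max\{\lambda_0,4c_0t_l/\min(m,n)\}$, and hence $E\lambda^2\le2\lambda_0^2$. Moreover,
\[
E\delta^4\le E\delta^2\le c_0\{E\hat N(\lambda_0)+\log m\}/m\to0 .
\]
H\"older's inequality and Lemma \ref{lem:design}(ii) finish the proof. \hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
Put $J=\rho^{-1/p}$ and $J_0=(nm/k_*)^{1/(p+1)}$. Then
\[
C^{-1}n^{1/(p+1)}\le J\le\min(J_0,n),\qquad m^{1/(p+1)}\le J_0,\qquad \frac{k_*J_0}{nm}\le\rho .
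\]
For all $x>0$ we have $\hat N(x)\le C(\omega/x)^{1/p}$ and $N(x)\le Cx^{-1/p}$. Take $\lambda_0$ to be a multiple of $\rho$ so large that $N(\lambda_0)\le J/(1024c)$ and $\hat N(\omega\lambda_0)\le J/(2c_0)$. By Lemma \ref{lem:design}(i), $E\kappa(\lambda_0)^4\le C$.

Suppose that $m\ge J$. Then $\lambda_0\le\lambda\le\omega\lambda_0$. The $l$th squared singular value of $B$ is at most $L^2/l$. The product inequality for singular values gives $\hat\mu_{2l-1}\le L^2\hat s_l/l$. Hence $a_i\le\min(1,C\omega ni^{-p-1})$, and at most $k$ of the $a_i$ are positive. Since $m\ge C^{-1}n^{1/(p+1)}$,
\[
\sum_ia_i^{1/p}\le C\min\{k,(\omega n)^{1/(p+1)}\}\le C\omega^{1/2}k_* .
\]
Also $\delta\ge m^{-1/2}$, so $a_i/(a_i+\delta)\le(a_i/\delta)^{1/p}\le m^{1/(2p)}a_i^{1/p}$. As $2p>p+1$, the second bound in (\ref{nu}) yields
\[
\nu\le C\{(\omega/\lambda_0)^{1/p}+m^{1/(2p)}\log m\}\sum_ia_i^{1/p}\le C\omega^{3/2}k_*J_0 .
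\]
By Theorem \ref{thm:oracle} the regret is at most $C\rho\,E\{\kappa(\lambda_0)\omega^{3/2}\}$. This is at most $C\rho$ by H\"older's inequality and Lemma \ref{lem:design}(iii).

Suppose that $m<J$. Here we bound the risk itself. We have $m^{p+1}<nm/k_*$, which together with $k_*\le m$ excludes $k_*=n^{1/(p+1)}$. Use the notation of the proof of Theorem \ref{thm:oracle} with $\lambda=\lambda_0$.

If $k_*=m$, use ridge regression. Given the design, $E\|Z-\Theta\|^2\le b+\hat N(\lambda_0)$. By Lemma \ref{lem:design} the risk is at most $C(\rho+J/n)\le C\rho$.

If $k_*=k$, use the truncation $Z_k$ of $Z$ to its $k$ leading singular values. The matrix $Z_k-M$ has rank at most $2k$ and operator norm at most $2\|W\|_{op}$. So $\|Z_k-\Theta\|^2\le2b+16k\|W\|_{op}^2$. By Lemmas \ref{lem:noise} and \ref{lem:design}, the risk is at most $C\{\rho+k(1+J/m)/n\}\le C\rho$. \hfill$\Box$\\

The lower bounds use priors that are not supported on the parameter set. The next lemma controls the effect of restricting them.

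\begin{lem}\label{lem:restrict}
Let $\theta$ be a random element of a Hilbert space with $E\|\theta\|^4<\infty$, and let $\bar\theta$ be its conditional mean given the data. For every event ${\cal A}$ and every estimator $\hat\theta$,
\[
E\,1_{\cal A}\|\hat\theta-\theta\|^2\ge E\|\bar\theta-\theta\|^2-8P({\cal A}^c)^{1/2}(E\|\theta\|^4)^{1/2}.
\]
\end{lem}

\noindent\textbf{Proof.}
Write $E'$ for expectation given the data, $u=\theta-\bar\theta$ and $\pi=E'1_{{\cal A}^c}$. Since $E'u=0$, Cauchy--Schwarz gives $\|E'1_{\cal A}u\|^2\le\pi(1-\pi)E'\|u\|^2$. Minimizing over the value of $\hat\theta$, we get
\[
E'1_{\cal A}\|\hat\theta-\theta\|^2\ge E'\|u\|^2-E'1_{{\cal A}^c}\|u\|^2-\pi E'\|u\|^2 .
\]
Take expectations, and use Cauchy--Schwarz and $E\|u\|^4\le16E\|\theta\|^4$. \hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
As is customary for empirical Bayes regret \citep{pw21}, we compare two Bayes risks under a hierarchical prior. In our prior a few strong components determine many weak ones through a matrix $\Phi$, which the oracle may use.

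Let $\gamma\in(0,1)$ be a small constant, and let $n$ be large depending on $\gamma$. The constants $C$ below do not depend on $\gamma$. Put $l=\lceil\gamma k_*\rceil$. With $J_0$ as in the previous proof, let $J_1=\lceil J_0\rceil$ if $J_0\le n$, and $J_1=2n$ otherwise. Then $l\le\min(k,m,J_1)$, $J_1\ge n^{1/(p+1)}$ and $J_1^{-p}\asymp\rho$. Set $v=\gamma^2J_1^{-p}$.

Use orthonormal coordinates in the response space, so that $\epsilon\sim N(0,\sigma^2I_m/m)$. Represent $B$ by the matrix $\theta$ with rows $s_j^{1/2}Be_j$; the loss is then $\|\hat\theta-\theta\|^2$. Let the first $l$ rows form a matrix $\theta_1$ with independent $N(0,8\sigma^2/(nm))$ entries. Let the next $J_1$ rows form $\theta_2=\Phi\theta_1$, and let $B$ vanish in all other directions. Here $\Phi$ is an independent $J_1\times l$ matrix with independent $N(0,\phi^2)$ entries, and $\phi^2=nv/(8\sigma^2lJ_1)$. Then $B$ has rank at most $k$, and $E\|\theta_2\|^2=v$.

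Let ${\cal R}_0$ be the Bayes risk, and let ${\cal R}_1$ be the Bayes risk when $\Phi$ is revealed. Given $\Phi$, the $m$ columns of $\theta$ are i.i.d.\ centered Gaussian. The posterior mean given $\Phi$ is therefore a linear smoother, and
\begin{equation}\label{bayesor}
ER^*(B)\le{\cal R}_1 .
\end{equation}
Revealing $\Phi$ cannot increase the Bayes risk for $\theta_1$. To bound ${\cal R}_0-{\cal R}_1$ from below, it thus suffices to compare the two Bayes risks for $\theta_2$.

Suppose that $\Phi$ is revealed. Let $\xi_i=(s_j^{-1/2}\langle X_i,e_j\rangle)_{j\le l}$. The estimator $n^{-1}\sum_i\Phi\xi_iY_i^\T$ is unbiased for $\theta_2$. By (\ref{kurt}), its mean squared error is at most
\[
\frac1nE\{\|\Phi\|^2(\sigma^2+c\|\theta\|^2)\}\le\frac v8\Big\{1+c\Big(\frac{8l}n+\frac{3v}{\sigma^2}\Big)\Big\}\le\frac v4 .
\]

Suppose that $\Phi$ is hidden. We may reveal $\theta_1$, since that can only reduce the risk. The rows of $\theta_2$ are then i.i.d.\ $N(0,\Psi)$, where $\Psi=\phi^2\theta_1^\T\theta_1$ satisfies
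\[
E\tr\Psi=\frac v{J_1},\qquad E\tr\Psi^2=\frac{l+m+1}{lm}\Big(\frac v{J_1}\Big)^2\le\frac{3v^2}{lJ_1^2}.
\]
Let $\psi_i$ be the eigenvalues of $\Psi$. Let $V$ be the $n\times J_1$ matrix of standardized scores with indices $l+1,\ldots,l+J_1$. The total posterior variance of $\theta_2$ is
\[
\sum_i\psi_i\tr(I+m\psi_iV^\T V/\sigma^2)^{-1}.
\]
If $J_1=2n$, each trace is at least $J_1/2$, so the Bayes risk is at least $v/2$. Otherwise, use $(1+x)^{-1}\ge1-x$ and $E\tr V^\T V=nJ_1$. The Bayes risk is then at least $v\{1-3nmv/(\sigma^2lJ_1)\}$. In this case $v\le\gamma^2k_*J_0/(nm)\le\gamma lJ_1/(nm)$, so the bound is again at least $v/2$ when $\gamma\le\sigma^2/6$. We have shown that
\begin{equation}\label{gap}
{\cal R}_0-{\cal R}_1\ge v/4 .
\end{equation}

It remains to restrict the prior to ${\cal A}=\{\|B\|\le L\}$. We have $\|\Phi\|_{op}\le3\phi J_1^{1/2}$ with probability at least $1-e^{-J_1/2}$. On that event,
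\[
\|B\|^2\le\|\theta_1\|^2\Big(\frac1{s_l}+\frac{\|\Phi\|_{op}^2}{s_{2J_1}}\Big)\le C\Big(\frac{l^{p+1}}n+\gamma^2\Big)\frac{\chi^2_{lm}}{lm}\le C\gamma^2\frac{\chi^2_{lm}}{lm}.
\]
Hence $P({\cal A}^c)\le e^{-J_1/2}+e^{-m/(C\gamma^2)}$ for small $\gamma$. Also
\[
(E\|\theta\|^4)^{1/2}\le C(l/n+v)\le C\rho\min(m,n^p).
\]
The correction in Lemma \ref{lem:restrict} is therefore at most $C\rho\{n^pe^{-J_1/4}+me^{-m/(2C\gamma^2)}\}$. Choosing first $\gamma$ small and then $n$ large makes this at most $v/8$, uniformly in $m$ and $k$. By (\ref{bayesor}) and (\ref{gap}), every estimator satisfies
\[
E\,1_{\cal A}\{R(\hat B,B)-R^*(B)\}\ge{\cal R}_0-v/8-{\cal R}_1\ge v/8 .
\]
Since $B\in{\cal B}_k$ on ${\cal A}$, the theorem follows. \hfill$\Box$\\

\noindent\textbf{Proof of Corollary \ref{cor:threshold}.}
If $m^pr_n\to\infty$, then also $\min(m,n)^pr_n\to\infty$. Take $\lambda_0=\{r_n\min(m,n)^{-p}\}^{1/2}$. Then $\lambda_0=o(r_n)$ and $N(\lambda_0)=o(\min(m,n))$, so Theorem \ref{thm:eff} applies.

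Conversely, suppose that $m^pr_n$ is bounded along a subsequence. Take $k=\lceil nr_n\rceil\le2n^{1/(p+1)}$. On ${\cal B}_k$ we have $R^*(B)\le Cr_n$ by Proposition \ref{prp}, so the stated inequality would bound the regret by $o(r_n)$. But Theorem \ref{thm:lower} bounds the maximal regret below by a constant multiple of $\min\{(r_n/m)^\alpha,n^{-\alpha}\}$. Along the subsequence this is at least a constant multiple of $r_n$. \hfill$\Box$\\

\noindent\textbf{Proof of Corollary \ref{cor:pinsker}.}
By dominated convergence, $N(1/n)/n=\sum_js_j/(1+ns_j)\to0$. So the condition on $m$ holds when $m\ge n$, and Theorem \ref{thm:eff} applies with $\lambda_0=1/n$.

Put $\bar R=\sup_{{\cal C}_K}R^*(B)$. For each fixed $k\le m$, the class contains a $B$ whose $\mu_i$ are the $k$ leading eigenvalues of $K^{1/2}\Gamma K^{1/2}$, divided by $k$. By (\ref{orlow}), $\liminf n\bar R\ge k\sigma^2$, and so $n\bar R\to\infty$. Since $\|B\|^2\le\|K\|_{op}$ on ${\cal C}_K$, Theorem \ref{thm:eff} shows that the maximal risk of $\tilde B$ is at most $\{1+o(1)\}\bar R$.

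For the lower bound we use a slightly contracted Gaussian prior, as in \cite{p80}. Fix $\gamma\in(0,1)$ and $B=AK^{1/2}$ with $\|A\|\le1$. Let $B'=(1-\gamma)^{1/2}\Omega B$, where $\Omega$ is an $m\times m$ matrix with independent $N(0,1/m)$ entries. Under this prior the posterior mean is a linear smoother, and $EB'^\T B'=(1-\gamma)B^\T B$. By (\ref{mse}), the Bayes risk is at least $(1-\gamma)R^*(B)$.

The variable $\|\Omega A\|^2$ is a combination of independent $\chi_m^2/m$ variables, with nonnegative weights of sum at most one. Chernoff's bound gives $P(B'\notin{\cal C}_K)\le e^{-c_\gamma m}$ for some $c_\gamma>0$. Also $E\|B'\Gamma^{1/2}\|^4\le C$. Since $m/\log n\to\infty$, Lemma \ref{lem:restrict} shows that the minimax risk is at least $(1-\gamma)R^*(B)-o(1/n)$, uniformly in $B$. Take the supremum over $B$, let $n\to\infty$, and then let $\gamma\to0$. \hfill$\Box$

\end{document}
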